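# The computational cost of unknown covariance in robust and differentially private mean estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Light tails help a robust mean estimator. When an $\alpha$ fraction of the data is corrupted, the optimal error is $\widetilde O(\alpha)$ for sub-Gaussian distributions and $O(\alpha^{1-1/k})$ under a $k$-th moment bound. Exponential time algorithms attain both rates privately. Whether efficient algorithms can attain them without knowing the covariance has remained open. We give two negative answers, which apply to all algorithms under average-case hardness assumptions.

For sub-Gaussian distributions, no polynomial time estimator has error $\alpha^{1-o(1)}$. This follows from the hardness of learning parities with noise and of finding a planted subspace over a finite field. For heavy-tailed distributions, no polynomial time estimator attains the optimal rate when $k$ is not an even integer, and the best efficient error is exactly $\Theta(\sqrt\alpha)$ for $2<k<4$. This follows from the conjectured threshold for finding a planted vector in a random subspace. Both results also limit high-confidence private estimation from uncorrupted data.

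## 1 Introduction

A statistic computed from many people's data faces two risks. It may reveal an individual record, and some records may have been supplied in order to distort it. Liu, Kong, Kakade and Oh [1] showed how to handle both efficiently when the statistic is a mean. Their estimator PRIME is differentially private (DP) and has error $O(\alpha\sqrt{\log(1/\alpha)})$ under $\alpha$-corruption, for sub-Gaussian distributions with a *known* covariance. Its variant PRIME-ht has error $O(\sqrt\alpha)$ when the covariance is only bounded. Later work removed an extra factor of $\sqrt d$ from the sample sizes [2, 3].

The conditions on the covariance have been harder to remove. With exponential time, the error is governed by the tails alone [3, 4, 5]. The efficient estimators above detect corruption by comparing the empirical covariance with a known matrix. This leaves a basic question: can an efficient estimator make full use of light tails when it does not know the covariance?

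**Sub-Gaussian distributions.** Hopkins, Kamath, Majid and Narayanan ask this question for their private estimator [3, §1.1.2]. The best known algorithm has error $O(\alpha^{1-\gamma})$ for any fixed $\gamma>0$, in time $(d/\alpha)^{\mathrm{poly}(1/\gamma)}$ [6]. Evidence that the exponent of the run-time must grow has come from restricted models of computation, such as statistical queries (SQ) [7, 8]. We prove it by a reduction from two problems in linear algebra over finite fields.

**Theorem 1** (Informal Theorem 4). *Suppose that planted subspace and learning parities with noise (LPN) are hard. For every $c$ there is a $\gamma>0$ such that no estimator running in time $f(\alpha)d^c$ has error $\alpha^{1-\gamma}$ on sub-Gaussian distributions, for any function $f$ and any small $\alpha$.*

| Covariance | Upper bound (exp-time) | Upper bound (time $d^c$) | Lower bound (time $d^c$) |
|---|---|---|---|
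| Known | $\widetilde O(\alpha)$ | $\widetilde O(\alpha)$ [1] | $\Omega(\alpha)$ |
| Unknown | $\widetilde O(\alpha)$ [4] | $\alpha^{1-\gamma'(c)}$ [6] | $\alpha^{1-\gamma(c)}$ [Theorem 4] |

*Table 1: Error for sub-Gaussian distributions, for large constant $c$. Both exponents $\gamma(c),\gamma'(c)$ are positive and tend to zero as $c$ grows.*

**Heavy-tailed distributions.** Under a $k$-th moment bound alone, no efficient estimator is known to beat $\sqrt\alpha$. Hopkins and Li ask whether one exists [9, Question 1.4]. The optimality of PRIME-ht is asserted in [1, Appendix A] on the basis of their work. However, their hardness result for bounded moments concerns *certifying* the bound, and it leaves estimation open. They also observe that SQ lower bounds cannot settle the question, because polynomially many statistical queries suffice. We prove a super-polynomial lower bound for the estimation problem itself.

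**Theorem 2** (Informal Theorem 5). *Suppose that the planted vector problem is hard below its conjectured threshold. Let $k>2$ not be an even integer, and let $m$ be the largest even integer below $k$. Every polynomial time estimator has error $\Omega(\alpha^{1-1/m})$ under a $k$-th moment bound.*

| Moments | Upper bound (exp-time) | Upper bound (poly-time) | Lower bound (poly-time) |
|---|---|---|---|
| $2<k<4$ | $\alpha^{1-1/k}$ | $\alpha^{1/2}$ [1] | $\alpha^{1/2}$ [Theorem 5] |
| $k>4$, not even | $\alpha^{1-1/k}$ | $\alpha^{1/2}$ | $\alpha^{1-1/m}$ [Theorem 5] |
| $k\ge4$, even | $\alpha^{1-1/k}$ | $\alpha^{1/2}$ | $\alpha^{1-1/k}$ (statistical) |

*Table 2: Error under a $k$-th moment bound, up to constants depending on $k$.*

This answers the question of Hopkins and Li for $k<4$. We do not settle whether $\sqrt\alpha$ can be beaten for $k\ge4$.

**Private estimation.** The same barriers appear without any corruption.

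**Theorem 3** (Informal Theorem 6). *Under the same assumptions, the term $\log(1/\beta)/\varepsilon$ in the sample complexity of efficient $\varepsilon$-DP estimation, with error $r$ and failure probability $\beta$, must carry a larger power of $1/r$ than is statistically necessary.*

### 1.1 Technical contributions

A hard sub-Gaussian instance needs a cluster of outliers at distance $\alpha^{-\gamma}$ in a hidden direction. Once the cluster is removed, the tails must be light in *every* direction. We obtain both properties from the zero pattern of a random codeword over a large field. The zero codeword is the cluster, and every other codeword has only a few zeros.

The planted subspace problem lets us sample such codewords at hidden coordinates. The resulting samples have too little entropy to be sub-Gaussian. We use LPN to show that no efficient estimator can tell them from a truly sub-Gaussian distribution with outliers.

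The argument for heavy tails is short. It turns hardness with *few* samples into hardness with *any polynomial number* of samples, by treating a small hard dataset as the population. A set of $d^{k/2}$ Gaussian points already has bounded $k$-th moments. Outliers first visible in the moment of order $m+2$ are conjectured to stay hidden up to $d^{(m+2)/2}$ points. When $k$ is not even, there is room between these two sizes.

### 1.2 Preliminary on privacy and average-case hardness

An algorithm $M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(M(X)\in E)\le e^\varepsilon\,\mathbb P(M(X')\in E)+\delta$ for all events $E$ and all datasets $X,X'$ differing in one entry.

Throughout, $q$ is a power of two that stays fixed as $d\to\infty$.

**Definition 1.1** (Planted subspace). Draw a uniform set $S\subseteq[d]$ of size $q$ and a uniform matrix $U\in\mathbb F_q^{\ell\times t}$ of rank $t$. For $j\in S$, let $c_j=Ug_j$ with $g_j$ uniform in $\mathbb F_q^t$. For $j\notin S$, let $c_j$ be uniform in $\mathbb F_q^\ell$. All draws are independent. Given $c_1,\dots,c_d$, the task is to find $t+1$ distinct indices whose vectors are linearly dependent.

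**Assumption 1.** *For all constants $\kappa\ge2$ and $c$ there is a $t\ge2$ such that the following holds for every large enough $q$. No $O(d^c)$-time algorithm solves planted subspace with $\ell=\lceil\log^\kappa d\rceil$ with probability $1/2$ for all large $d$.*

This is the problem of learning a subspace with noise [10], in the regime of constant subspace dimension. With only $t+1$ planted vectors it is a variant of planted XOR [11]. The fastest attack we know takes time $d^{t/4+O(1)}$, and Proposition B.1 shows that this is optimal for algorithms that only combine and compare vectors. This regime has received much less study than LPN.

Let $\chi$ be the distribution on $\mathbb F_q$ that outputs zero with probability $1/2$ and a uniform element otherwise.

**Assumption 2** (Sub-exponential LPN). *There is a $\zeta>0$ such that the following holds for every $q$ and all large $\ell$. Let $A$ be a uniform matrix over $\mathbb F_q$ with $\ell$ columns and at most $2^{\ell^\zeta}$ rows. Let $b$ be uniform, and let $e$ have i.i.d. entries from $\chi$. No algorithm running in time $2^{\ell^\zeta}$ distinguishes $(A,Ab+e)$ from uniform with advantage $2^{-\ell^\zeta}$.*

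The best known attacks take time $2^{\Theta(\ell/\log\ell)}$ [12]. The next assumption is used only for heavy tails.

**Assumption 3** (Planted vector). *Let $s\ge3$, and let $Y$ be a finitely supported random variable whose first $s-1$ moments match those of $\mathcal N(0,1)$. Let $v$ be a uniform unit vector in $\mathbb R^d$, and let*

$$x_i=\frac{Y_i+Z_i}{\sqrt2}\,v+(\mathbf I-vv^\top)G_i,\qquad i\in[N],\tag{1}$$

*with independent $Y_i\sim Y$, $Z_i\sim\mathcal N(0,1)$ and $G_i\sim\mathcal N(0,\mathbf I)$. If $N\le d^{s/2-\eta}$ for a constant $\eta>0$, then no polynomial time algorithm finds a unit vector $\hat v$ with $\langle\hat v,v\rangle\ge1/2$ with probability $1/2$ for all large $d$.*

This problem is also called non-Gaussian component analysis. The threshold is supported by low-degree and sum-of-squares lower bounds for its testing version [13, 14]. The noise $Z_i$ rules out the known lattice attacks [15].

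### 1.3 Problem formulation

Let $P$ be a distribution on $\mathbb R^d$ with mean $\mu$.

- $P$ is *sub-Gaussian* if $\mathbb E\,e^{\langle u,x-\mu\rangle}\le e^{\|u\|_2^2/2}$ for all $u$.
- $P$ is *$k$-moment bounded* if $\mathbb E|\langle u,x-\mu\rangle|^k\le1$ for all unit vectors $u$.

Unless stated otherwise, the estimator is promised that $\|\mu\|_2\le1$.

**Definition 1.2.** An estimator has *error $r$ at level $\alpha$* on a class of distributions if the following holds for every $P$ in the class and every distribution $B$. Given i.i.d. samples from $(1-\alpha)P+\alpha B$, it outputs $\hat\mu$ with $\|\hat\mu-\mu\|_2\le r$ with probability at least $2/3$.

This adversary is weaker than the adaptive one in [1], which makes the lower bounds stronger. The number of samples is limited only by the run-time. A guarantee at level $\alpha$ also holds at smaller levels, since $B$ may include a multiple of $P$.

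**Notations.** We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_S$ for the indicator vector of $S$. The level $\alpha$ is fixed as $d\to\infty$, and constants in run-times may depend on it.

**Outline.** We present the sub-Gaussian reduction in §2 and analyze it in §3. Heavy tails and privacy are treated in §4. Appendix A surveys related work, and Appendices B–D contain the proofs.

## 2 A reduction for sub-Gaussian distributions

### 2.1 Background on moment matching

An $\alpha$ fraction of outliers at distance $\tau$ moves the mean by $\alpha\tau$ and the variance by $\alpha\tau^2$. If the covariance is known, the change in variance exposes them. Otherwise the clean distribution can have slightly smaller variance in that direction, so that the two effects cancel. SQ lower bounds cancel many moments in this way [7, 8].

A reduction has the further task of *sampling* such a distribution without knowing the direction. We use a code to do this.

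### 2.2 A new framework for building outliers from codewords

Fix $S$ and $(g_j)_{j\in S}$ as in Definition 1.1, and set

$$\alpha_0=q^{-t},\qquad h=2t\log_2q,\qquad Z(w)=\{j\in S:\langle w,g_j\rangle=0\}\quad(w\in\mathbb F_q^t).$$

Call $(g_j)$ *regular* if every $g_j$ is nonzero and $|Z(w)|<h$ for every $w\ne0$.

**Lemma 2.1.** *For $t\ge2$, the vectors $(g_j)$ are regular with probability at least $1-2/q$.*

Define a distribution $Q$ on $\mathbb R^d$ as follows. Draw $w$ uniformly from $\mathbb F_q^t$. Draw a vector $\sigma$ of independent signs with mean

$$m(w)=\frac{q\,\mathbf 1_{Z(w)}-\mathbf 1_S}{2(q-1)}.\tag{2}$$

Output $\sigma/\sqrt h$.

When $w=0$, all $q$ hidden coordinates are biased upward together. For any other $w$, fewer than $h$ of them are. The absence of intermediate cases gives the key lemma.

**Lemma 2.2.** *If $(g_j)$ is regular, then $Q=(1-\alpha_0)P+\alpha_0B$, where $P$ and $B$ are sub-Gaussian. The mean of $B$ is $\mathbf 1_S/(2\sqrt h)$. The mean of $P$ is*

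$$\mu=-\theta\,\mathbf 1_S,\qquad\theta=\frac{\alpha_0}{2(1-\alpha_0)\sqrt h}.$$

Thus $Q$ has mean zero, while the clean mean has norm about $\alpha_0^{1-1/(2t)}$, up to a logarithmic factor. An accurate estimate of it reveals much of $S$.

**Lemma 2.3.** *Let $\theta>0$ and $\|\hat\mu+\theta\mathbf 1_S\|_2\le\theta\sqrt q/2$. Then at least $q/2$ of the $q$ smallest coordinates of $\hat\mu$ have indices in $S$.*

### 2.3 Sampling without knowing the hidden coordinates

Define a randomized rounding $R:\mathbb F_q\to\{\pm1\}$ by letting $R(0)=1$ and letting $R(y)$ be a sign with mean $-1/(q-1)$ for $y\ne0$. It maps a uniform field element to a uniform sign.

> **Algorithm 1: Planted subspace from robust mean estimation**
>
> **Input:** $c_1,\dots,c_d\in\mathbb F_q^\ell$, and an estimator $M$ that uses at most $n$ samples.
>
> 1. For each $i\in[n]$, draw a uniform $b_i\in\mathbb F_q^\ell$. For each $j\in[d]$, draw $e_{ij}\sim\chi$ and set $y_{ij}=\langle b_i,c_j\rangle+e_{ij}$.
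> 2. Set $x_{ij}=R(y_{ij})/\sqrt h$, rounding each entry independently.
> 3. Run $\hat\mu\leftarrow M(x_1,\dots,x_n)$, stopping if $M$ exceeds its time bound.
> 4. Let $\hat S$ index the $q$ smallest coordinates of $\hat\mu$.
>
> **Output:** any $t+1$ indices in $\hat S$ whose vectors are linearly dependent.

On the hidden coordinates, $\langle b_i,c_j\rangle=\langle U^\top b_i,g_j\rangle$, so $U^\top b_i$ plays the role of $w$. The other coordinates are strongly dependent, but LPN hides this dependence.

**Lemma 2.4.** *Suppose Assumption 2 holds. Let $\kappa=\max\{2,2/\zeta\}$, $\ell=\lceil\log^\kappa d\rceil$ and $n=\mathrm{poly}(d)$. Every polynomial time test, even one given $S$, has advantage $o(1)$ in distinguishing $x_1,\dots,x_n$ from $n$ i.i.d. samples of $Q$. The probabilities include the draw of the instance.*

## 3 Analyses of the reduction

**Theorem 4.** *Suppose Assumptions 1 and 2 hold. For every $c\ge1$ there is a $\gamma>0$ such that, for every small enough fixed $\alpha$, no $O(d^c)$-time estimator has error $\alpha^{1-\gamma}$ at level $\alpha$ on sub-Gaussian distributions.*

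A proof is given in Appendix B.5. An estimator with run-time $(d/\alpha)^c$ and error $\alpha\,\mathrm{polylog}(1/\alpha)$ would contradict the theorem. Hence the known covariance cannot be dropped from the guarantee of PRIME, even if privacy is given up.

The proof gives $\gamma=1/(3t)$, where $t$ is supplied by Assumption 1 for the exponent $c+2$. If planted subspace requires time $d^{\Omega(t)}$, as the known attacks suggest, then error $\alpha^{1-\gamma}$ requires time $d^{\Omega(1/\gamma)}$. This matches [6] up to the polynomial in the exponent.

Exchanging the roles of $P$ and $B$ gives a lower bound when most of the data is corrupted. In that setting the statistically optimal error is $O(\sqrt{\log(1/\alpha)})$ [4, 16].

**Corollary 3.1** (List decoding). *Suppose Assumptions 1 and 2 hold. For every $c\ge1$ there is a $\gamma>0$ such that, for every small enough fixed $\alpha$, no $O(d^c)$-time algorithm does the following. Given samples from a mixture with a sub-Gaussian component of weight $\alpha$ and arbitrary mean, it outputs with probability $2/3$ a list containing a point within $\alpha^{-\gamma}$ of that mean.*

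## 4 Lower bounds for heavy-tailed distributions and private estimators

**Novelty.** Model (1) becomes easy with polynomially many samples, so it does not directly bound the run-time of an estimator that may request them. We instead give the estimator as many samples as it wants from the *empirical* distribution of a small instance. This is a valid input because its clean part satisfies the moment bound in every direction.

**Algorithm.** Let $K$ be a constant depending only on $k$, specified in Lemma 4.2.

> **Algorithm 2: Planted vector from robust mean estimation**
>
> **Input:** $x_1,\dots,x_N$ from (1) with $N=\lceil d^{k/2}\rceil$, and an estimator $M$.
>
> 1. Run $M$ within its time bound. Answer each request for a sample with $x_i/K$, for a fresh uniform $i\in[N]$.
>
> **Output:** $\hat\mu/\|\hat\mu\|_2$, where $\hat\mu$ is the output of $M$.

**Analysis.** We need outliers that shift the mean but leave the first $m+1$ moments unchanged. Two unequal clusters on opposite sides cancel the moment of order $m+1$, so only the moment of order $m$ limits their distance.

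**Lemma 4.1.** *For every even $m\ge2$ there are constants $c_m,C_m>0$ such that the following holds for all small enough $\alpha$. There is a finitely supported $Y$ whose first $m+1$ moments match those of $\mathcal N(0,1)$. Its law is a mixture in which a component $Y_{\rm good}$ has weight at least $1-\alpha/2$ and satisfies*

$$|Y_{\rm good}|\le C_m,\qquad\mathbb E\,Y_{\rm good}\ge c_m\alpha^{1-1/m}.$$

**Lemma 4.2.** *Let $k>2$ and $m=2\lfloor k/2\rfloor$. Draw $N=\lceil d^{k/2}\rceil$ points from (1) with the $Y$ of Lemma 4.1, and let $I$ index those drawn from $Y_{\rm good}$. Put $\lambda=\mathbb E\,Y_{\rm good}/\sqrt2$. There is a $K$ depending only on $k$ such that, with probability $0.99-o(1)$:*

1. *$|I|\ge(1-\alpha)N$;*
2. *the uniform distribution on $\{x_i/K\}_{i\in I}$ is $k$-moment bounded;*
3. *its mean $\mu$ satisfies $\|\mu\|_2\le1$ and $\|K\mu-\lambda v\|_2\le\lambda/4$.*

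**Theorem 5.** *Suppose Assumption 3 holds. Let $k>2$ not be an even integer, and let $m=2\lfloor k/2\rfloor$. There is an $a_k>0$ such that, for every small enough fixed $\alpha$, no polynomial time estimator has error $a_k\alpha^{1-1/m}$ at level $\alpha$ on $k$-moment bounded distributions.*

A proof is given in Appendix C.3. Since $m<k$, this error is polynomially larger than the optimal $\alpha^{1-1/k}$. For $2<k<4$ it matches the error of PRIME-ht. For example, a bounded third moment improves the optimal error from $\alpha^{1/2}$ to $\alpha^{2/3}$, but does not improve the efficient rate.

**Privacy.** We measure a private estimator by the power of the accuracy in its privacy term.

**Definition 4.3.** A private estimator has *exponent $b>0$ and cost $c\ge1$* on a class if there is a constant $C\ge1$ for which the following holds for all $r,\varepsilon,\beta\in(0,1)$. Given

$$n=\left\lceil C\left(\Big(\frac d{r\varepsilon}\Big)^c+\frac{\log(1/\beta)}{r^c}+\frac{\log(1/\beta)}{\varepsilon r^b}\right)\right\rceil$$

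uncorrupted samples, it has error at most $r$ with probability $1-\beta$. It runs in time $O((nd)^c)$ and is $(\varepsilon,\delta)$-DP for some $\delta\le\beta$.

Pure DP is the case $\delta=0$. Without the time limit, the transformation of [3, 17] attains every $b>1$ for sub-Gaussian distributions and $b=k/(k-1)$ under a $k$-th moment bound.

**Theorem 6.** *Consider a private estimator with exponent $b$ and cost $c$.*

1. *For sub-Gaussian distributions, Assumptions 1 and 2 imply $b\ge1+\gamma$, where $\gamma>0$ depends only on $c$.*
2. *For $k$-moment bounded distributions, with $k$ and $m$ as in Theorem 5, Assumption 3 implies $b\ge m/(m-1)$.*

A proof is given in Appendix D.

## 5 Conclusion

Under the stated assumptions, efficient robust estimators cannot make full use of light tails when the covariance is unknown. For sub-Gaussian distributions, each improvement toward error $\alpha$ eventually costs a higher power of $d$ in run-time. Moment bounds of order below four do not improve on $\sqrt\alpha$ in any polynomial time.

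Two questions remain. The first is whether a bounded fourth moment allows error $o(\sqrt\alpha)$. The argument of §4 stops exactly there, since the $d^2$ points needed to bound the fourth moment also suffice to expose the outliers. Theorem 4 shows only that the exponent of the run-time must grow with $k$ if the optimal rate is to be attained. The second question is whether Assumption 1 can be removed, leaving LPN as the only assumption in Theorem 4.

## References

[1] X. Liu, W. Kong, S. Kakade, S. Oh. Robust and differentially private mean estimation. *NeurIPS*, 2021.

[2] S. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. *STOC*, 2022.

[3] S. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. *STOC*, 2023. arXiv:2212.05015.

[4] J. Steinhardt, M. Charikar, G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

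[5] X. Liu, W. Kong, S. Oh. Differential privacy and robust statistics in high dimensions. *COLT*, 2022.

[6] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. *STOC*, 2025.

[7] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[8] I. Diakonikolas, D. Kane, S. Karmalkar, A. Pensia, T. Pittas. Robust sparse mean estimation via sum of squares. *COLT*, 2022.

[9] S. Hopkins, J. Li. How hard is robust mean estimation? *COLT*, 2019. arXiv:1903.07870.

[10] Y. Dodis, Y. Kalai, S. Lovett. On cryptography with auxiliary input. *STOC*, 2009.

[11] S. Agrawal, S. Saha, N. Schwartzbach, A. Vanukuri, P. Vasudevan. $k$-SUM in the sparse regime. IACR ePrint 2023/488.

[12] A. Blum, A. Kalai, H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *J. ACM*, 2003.

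[13] C. Mao, A. Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081.

[14] I. Diakonikolas, S. Karmalkar, S. Pang, A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. arXiv:2410.21426.

[15] I. Zadik, M. J. Song, A. Wein, J. Bruna. Lattice-based methods surpass sum-of-squares in clustering. *COLT*, 2022.

[16] I. Diakonikolas, D. Kane, A. Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *STOC*, 2018.

[17] H. Asi, J. Ullman, L. Zakynthinou. From robustness to privacy and back. *ICML*, 2023.

[18] K. Georgiev, S. Hopkins. Privacy induces robustness: Information-computation gaps and sparse mean estimation. *NeurIPS*, 2022.

[19] G. Kamath, V. Singhal, J. Ullman. Private mean estimation of heavy-tailed distributions. *COLT*, 2020.

[20] S. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. *STOC*, 2018.

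[21] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. *STOC*, 2018.

[22] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[23] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[24] I. Diakonikolas, S. Hopkins, A. Pensia, S. Tiegel. SoS certificates for sparse singular values and their applications. *STOC*, 2025.

[25] L. Guth. Large value estimates in number theory, harmonic analysis, and computational complexity. Preprint, 2025.

[26] I. Benjamini, O. Gurel-Gurevich, R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

[27] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. *STOC*, 2010.

[28] A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. *FOCS*, 2019.

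[29] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

# Appendix

## A Related work

**Private statistical analysis.** Inefficient transformations from robustness to privacy appear in [3, 17]. Georgiev and Hopkins [18] derived computational lower bounds from the converse, that high-confidence private estimators are robust. Appendix D follows their argument. The condition $\delta\le\beta$ matters: with a larger $\delta$, efficient estimators can exploit higher moments of uncorrupted data [19].

**Robust estimation.** Sum-of-squares estimators attain error $O(\alpha^{1-1/m})$ when the moment of even order $m$ is certifiably bounded [20, 21]. All sub-Gaussian distributions have such certificates [6].

The closest earlier reductions are those of Hopkins and Li [9]. They show that certifying moments is as hard as small-set expansion. They also show that estimation for the larger class of *resilient* distributions is hard under a uniqueness variant of that problem. Brennan and Bresler [22] prove sample lower bounds for efficient robust *sparse* mean estimation. Continuous LWE [23] gives hard distributions with a hidden non-Gaussian direction, but their tails are Gaussian-like and have no distant cluster.

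Lemma 4.1 is a moment-matching construction in the style of [7, 8]. The role of even exponents in certifying norms of random matrices, and its link to planted vectors, is discussed in [24, 25]. Our contribution in §4 is the consequence for estimation with an unrestricted polynomial number of samples.

**Codes and planted subspaces.** Codes are a known source of bits with limited independence that are all equal to one with unusually large probability [26]. Combining a small planted structure with noisy linear equations goes back to Applebaum, Barak and Wigderson [27], who used it for encryption.

The small ambient dimension in Assumption 1 is important. If $\ell=d^{\Omega(1)}$ and $q$ is large, tensor powers and linear algebra can find the subspace, as in [28]. For polylogarithmic $\ell$, this attack needs tensor powers of growing order, and hence a growing number of planted vectors.

## B Proofs for sub-Gaussian distributions

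### B.1 Proof of Lemma 2.1

Some $g_j$ is zero with probability at most $q^{1-t}$. For fixed $w\ne0$, the events $\{j\in Z(w)\}$ are independent and have probability $1/q$. Therefore

$$\mathbb P(|Z(w)|\ge h)\le\binom qhq^{-h}\le\frac1{h!}\le2^{1-h}=2q^{-2t}.$$

A union bound over $w$ gives total failure probability at most $q^{1-t}+2q^{-t}\le2/q$. ∎

### B.2 Proof of Lemma 2.2

Let $B$ and $P$ be the laws of $\sigma/\sqrt h$ given $w=0$ and $w\ne0$, respectively. The first event has probability $\alpha_0$.

**Means.** Since $Z(0)=S$, we have $m(0)=\mathbf 1_S/2$. Since $g_j\ne0$, each $j\in S$ lies in $Z(w)$ with probability $1/q$. By (2), $\mathbb E_w\,m(w)=0$. It follows that

$$\bar m:=\mathbb E[m(w)\mid w\ne0]=-\frac{\alpha_0}{2(1-\alpha_0)}\mathbf 1_S.$$

Dividing by $\sqrt h$ gives both stated means.

**Tails.** Hoeffding's lemma states that a variable $X$ in an interval of length $2L$ satisfies $\mathbb E\,e^{X-\mathbb EX}\le e^{L^2/2}$. Applied to each independent sign, it gives

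$$\mathbb E\big[e^{\langle u,\sigma-m(w)\rangle}\mid w\big]\le e^{\|u\|_2^2/2}.\tag{3}$$

Taking $w=0$ shows that $B$ is sub-Gaussian.

For $w\ne0$, regularity gives $|\langle u,\mathbf 1_{Z(w)}\rangle|\le\sqrt{h-1}\,\|u\|_2$. The coefficient of $\mathbf 1_{Z(w)}$ in (2) is at most one, and the other term does not depend on $w$. So $\langle u,m(w)\rangle$ lies in an interval of length $2\sqrt{h-1}\,\|u\|_2$, and

$$\mathbb E\big[e^{\langle u,m(w)-\bar m\rangle}\mid w\ne0\big]\le e^{(h-1)\|u\|_2^2/2}.$$

Together with (3), this gives $\mathbb E[e^{\langle u,\sigma-\bar m\rangle}\mid w\ne0]\le e^{h\|u\|_2^2/2}$. Replacing $u$ by $u/\sqrt h$ shows that $P$ is sub-Gaussian. ∎

### B.3 Proof of Lemma 2.3

Let $\hat S$ index the $q$ smallest coordinates, and put $\Delta=\hat\mu+\theta\mathbf 1_S$. Match each $i\in\hat S\setminus S$ with a distinct $j\in S\setminus\hat S$.

For each pair, $\hat\mu_i\le\hat\mu_j$. Hence $\Delta_j-\Delta_i\ge\theta$, which implies $\Delta_i^2+\Delta_j^2\ge\theta^2/2$. Since $\|\Delta\|_2^2\le\theta^2q/4$, there are at most $q/2$ pairs. ∎

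### B.4 Proof of Lemma 2.4

**A change of basis.** Condition on $U$, and choose an invertible $T$ with $TUg=(g,0)$ for all $g$. Replace each $c_j$ by $Tc_j$ and each $b_i$ by $T^{-\top}b_i$. This preserves all inner products. The $b_i$ and the unplanted $c_j$ remain independent and uniform.

We may therefore write $b_i=(w_i,b_i')$ and $c_j=(g_j,a_j)$, with first components in $\mathbb F_q^t$. For $j\in S$ we have $a_j=0$. For $j\notin S$, both $g_j$ and $a_j$ are uniform. Then

$$y_{ij}=\begin{cases}\langle w_i,g_j\rangle+e_{ij},&j\in S,\\ \langle w_i,g_j\rangle+(Ab_i'+e_i)_j,&j\notin S,\end{cases}$$

where $A$ has rows $(a_j)_{j\notin S}$ and $e_i=(e_{ij})_{j\notin S}$.

**Hybrids.** Let $H_\nu$ be the experiment in which $Ab_i'+e_i$ is replaced by an independent uniform vector for each $i\le\nu$. Thus $H_0$ is Algorithm 1.

In $H_n$, the unplanted $y_{ij}$ are uniform and independent of everything else, so they round to uniform signs. For $j\in S$, the symbol $y_{ij}$ equals $\langle w_i,g_j\rangle$ with probability $1/2$ and is uniform otherwise. Given $w_i$, its rounding therefore has mean $1/2$ if $j\in Z(w_i)$, and mean $-1/(2(q-1))$ if not. These signs are conditionally independent, and their means agree with (2). Hence $H_n$ produces i.i.d. samples of $Q$.

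**Reduction to LPN.** Given a challenge $(A,z)$ in dimension $\ell-t$, choose $\nu\in[n]$ uniformly. Sample $S$, all $g_j$, all $w_i$, and the noise on $S$. In place of $Ab_i'+e_i$, use:

- a uniform vector for $i<\nu$;
- the challenge $z$ for $i=\nu$;
- a freshly generated $Ab_i'+e_i$ for $i>\nu$.

Then round and run the test. This simulates $H_{\nu-1}$ if $z$ is an LPN sample and $H_\nu$ if $z$ is uniform. It takes time $\mathrm{poly}(d)$, and its advantage is $1/n$ times that of the test.

Since $2^{(\ell-t)^\zeta}=2^{\Omega(\log^2d)}$, Assumption 2 bounds the advantage of the test by $n\,2^{-\Omega(\log^2d)}=o(1)$. ∎

### B.5 Proofs of Theorem 4 and Corollary 3.1

Take $\kappa$ from Lemma 2.4. Take $t$ from Assumption 1 for the exponent $c+2$, and set $\gamma=1/(3t)$.

**Theorem 4.** Suppose that $M$ runs in time $O(d^c)$ and has error $\alpha^{1-\gamma}$ at level $\alpha$. Let $q$ be the least power of two with $q^{-t}\le\alpha$. Then $\alpha<(2/q)^t$.

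For small enough $\alpha$, this $q$ is large enough for Assumption 1 and satisfies $q\ge\max\{16,2t+2\}$. It also satisfies

$$\alpha^{1-\gamma}\le2^tq^{1/3-t}\le\frac{q^{1/2-t}}{4\sqrt h}\le\frac{\theta\sqrt q}2,$$

because $h=2t\log_2q$ grows only logarithmically.

First run steps 3 and 4 of Algorithm 1 on samples from $Q$. If $(g_j)$ is regular, Lemma 2.2 shows that $Q$ is a valid input: its level is $\alpha_0\le\alpha$, and $\|\mu\|_2=\theta\sqrt q\le1$. By Lemmas 2.1 and 2.3,

$$\mathbb P\big(|\hat S\cap S|\ge q/2\big)\ge\Big(1-\frac2q\Big)\cdot\frac23\ge\frac7{12}.$$

Given $S$ and the samples, this event can be tested in polynomial time. By Lemma 2.4, it has probability at least $7/12-o(1)$ in Algorithm 1 itself.

On this event, $\hat S$ contains $t+1$ planted vectors, which are linearly dependent. The algorithm finds a dependent set by checking the constant number of subsets of $\hat S$. Generating $O(d^c)$ samples takes time $O(d^{c+1}\ell)$, so the total time is $O(d^{c+2})$. This contradicts Assumption 1. ∎

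**Corollary 3.1.** Let $q$ be the largest power of two with $q^{-t}\ge\alpha$. For regular $(g_j)$, the distribution $Q$ has the sub-Gaussian component $B$ with weight at least $\alpha$. Its mean is $\theta'\mathbf 1_S$, where $\theta'=1/(2\sqrt h)$. For small $\alpha$,

$$\alpha^{-\gamma}\le(2q)^{1/3}\le\theta'\sqrt q/2.$$

Apply step 4 and the output step of Algorithm 1 to $-\hat\mu$, for every $\hat\mu$ in the list. By Lemma 2.3, an accurate entry gives $|\hat S\cap S|\ge q/2$. The probability and run-time bounds are the same as above. ∎

### B.6 Evidence for Assumption 1

A *zero test* asks whether $\sum_j\xi_jc_j=0$ for a chosen nonzero $\xi\in\mathbb F_q^d$.

**Proposition B.1.** *An algorithm that accesses a planted subspace instance only through $T$ adaptive zero tests receives a positive answer with probability at most*

$$2/q+T\big((q/d)^{t/2}+q^{-\ell}\big).$$

*Proof.* Up to scaling, at most $q^{2s-1}$ vectors $\xi$ of weight $s$ are supported in $S$. Each is a relation with probability $q^{-t}$. Summing over $s\le t/2$, some such relation exists with probability at most $2/q$.

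Now fix the algorithm's coins. Until its first positive answer, it follows a fixed sequence of tests. A fixed $\xi$ of weight greater than $t/2$ is supported in $S$ with probability at most $(q/d)^{t/2}$. If $\xi$ is not supported in $S$, it is a relation with probability $q^{-\ell}$. A union bound finishes the proof. ∎

Comparing $L$ linear combinations amounts to at most $L^2$ zero tests, and a proposed solution can be checked with $q^{t+1}$ more. For large fixed $q$, such an algorithm therefore needs $L=\Omega(d^{t/4})$.

## C Proofs for heavy-tailed distributions

### C.1 Proof of Lemma 4.1

Let $z_0,\dots,z_{m+1}$ and $p_0,\dots,p_{m+1}>0$ be the nodes and weights of the Gauss–Hermite quadrature with $m+2$ nodes. The measure $\sum_ip_i\delta_{z_i}$ matches the moments of $\mathcal N(0,1)$ through order $m+1$.

For a small constant $\rho>0$, define

$$a=\alpha/4,\qquad\tau=(\rho/a)^{1/m},\qquad\nu=a\,\delta_{-\tau}+a\,2^{-(m+1)}\delta_{2\tau}.$$

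Assume $\alpha\le4\rho$, so that $\tau\ge1$. The moments of $\nu$ are

$$\nu_j=a\tau^j\big((-1)^j+2^{j-m-1}\big).$$

Since $m$ is even, $\nu_{m+1}=0$. For $0\le j\le m$, we have $|\nu_j|\le2a\tau^m=2\rho$.

The Vandermonde system

$$\sum_i\Delta_iz_i^j=-\nu_j,\qquad0\le j\le m+1,$$

has a solution with $\max_i|\Delta_i|=O_m(\rho)$. Choose $\rho$, depending only on $m$, so that every $p_i+\Delta_i$ is positive. Then $\sum_i(p_i+\Delta_i)\delta_{z_i}+\nu$ is a probability measure with the required moments. Let it be the law of $Y$, and let $Y_{\rm good}$ follow the first summand after normalization.

The other component has weight $\nu_0\le\alpha/2$. We have $|Y_{\rm good}|\le\max_i|z_i|$. Finally, $\mathbb EY=0$ gives

$$\mathbb E\,Y_{\rm good}=\frac{-\nu_1}{1-\nu_0}\ge a\tau(1-2^{-m})\ge\frac34\rho^{1/m}\Big(\frac\alpha4\Big)^{1-1/m}.\qquad∎$$

### C.2 Proof of Lemma 4.2

Write $u_i=(Y_i+Z_i)/\sqrt2$, and assume $\alpha\le1/2$. By the law of large numbers, with probability $1-o(1)$,

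$$|I|\ge(1-\alpha)N,\qquad\sum_{i\in I}|u_i|^k\le K_1^kN,\qquad\Big|\frac1{|I|}\sum_{i\in I}u_i-\lambda\Big|\le\frac\lambda8.$$

Here $K_1$ depends only on $k$, since $|Y_{\rm good}|\le C_m$. This proves the first claim.

**Moments.** Let $G$ be the $N\times d$ matrix with rows $G_i$. For $k\ge2$, the Chevet–Gordon inequality [29] gives

$$\mathbb E\sup_{\|w\|_2\le1}\|Gw\|_k\le\sqrt d+\big(N\,\mathbb E|Z_1|^k\big)^{1/k}.$$

Our choice of $N$ ensures $\sqrt d\le N^{1/k}$. By Markov's inequality, the supremum is at most $K_2N^{1/k}$ with probability $0.99$, where $K_2$ depends only on $k$.

For a unit vector $w$, we have $\langle w,x_i\rangle=u_i\langle w,v\rangle+\langle(\mathbf I-vv^\top)w,G_i\rangle$. The triangle inequality and $|I|\ge N/2$ give

$$\Big(\frac1{|I|}\sum_{i\in I}|\langle w,x_i\rangle|^k\Big)^{1/k}\le2(K_1+K_2).$$

Set $K=4(K_1+K_2)$. Centering at most doubles an $L^k$ norm, so the second claim follows. The same bound gives $\|\mu\|_2\le1/2$.

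**Mean.** The set $I$ is independent of $G$. Given $I$, the vector $|I|^{-1}\sum_{i\in I}G_i$ has expected squared norm $d/|I|\le2d^{1-k/2}=o(1)$. Its norm is therefore at most $\lambda/8$ with probability $1-o(1)$. Together with the bound on the average of the $u_i$, this gives $\|K\mu-\lambda v\|_2\le\lambda/4$. ∎

### C.3 Proof of Theorem 5

Set $a_k=c_m/(4\sqrt2K)$. Suppose that a polynomial time estimator has error $a_k\alpha^{1-1/m}$, which is at most $\lambda/(4K)$ by Lemma 4.1. Run Algorithm 2 with the $Y$ of that lemma.

Condition on a dataset satisfying Lemma 4.2. The estimator receives i.i.d. samples from a $k$-moment bounded distribution contaminated at level at most $\alpha$. With probability $2/3$,

$$\|K\hat\mu-\lambda v\|_2\le K\|\hat\mu-\mu\|_2+\|K\mu-\lambda v\|_2\le\lambda/2.$$

The output then has inner product at least $\sqrt3/2$ with $v$. Thus Algorithm 2 runs in polynomial time and succeeds with probability at least $0.66-o(1)$.

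The variable $Y$ matches $s-1$ moments for $s=m+2$. Since $k<m+2$, we have $N\le d^{s/2-\eta}$ for some $\eta>0$ and all large $d$. This contradicts Assumption 3. ∎

## D Proof of Theorem 6

Let $M$ be a private estimator with exponent $b$ and cost $c$. Fix a small $\alpha$ and choose

$$r=(80C\alpha)^{1/b}<1,\qquad\varepsilon=r^c,\qquad L=\Big(\frac d{r\varepsilon}\Big)^c,\qquad\beta=e^{-L}.$$

Each of the three terms in Definition 4.3 is at most $L/(\varepsilon r^b)$. Hence

$$n\le\frac{4CL}{\varepsilon r^b}=\frac L{20\alpha\varepsilon},$$

and $M$ runs in time $O(d^{c(c+1)})$.

Generate a sample from $(1-\alpha)P+\alpha B$ by drawing $n$ points from $P$ and independently replacing each with probability $\alpha$. By Markov's inequality, at most $10\alpha n$ points are replaced with probability $0.9$.

For datasets $X,X'$ differing in $j$ entries, repeated use of the privacy guarantee gives

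$$\mathbb P(M(X')\in E)\le e^{j\varepsilon}\big(\mathbb P(M(X)\in E)+j\delta\big).$$

Let $E$ be the set of outputs farther than $r$ from $\mu$, and average over the samples. Since $\delta\le\beta$, the failure probability on the contaminated sample is at most

$$0.1+e^{10\alpha n\varepsilon}(n+1)\beta\le0.1+(n+1)e^{-L/2}=0.1+o(1).$$

So $M$ has error $(80C\alpha)^{1/b}$ at level $\alpha$, for all large $d$.

For sub-Gaussian distributions, take $\gamma$ from Theorem 4 for the exponent $c(c+1)$. If $b<1+\gamma$, then $1/b>1-\gamma$, and the error is below $\alpha^{1-\gamma}$ for small $\alpha$. This contradicts Theorem 4.

For $k$-moment bounded distributions, if $b<m/(m-1)$, then the error is below $a_k\alpha^{1-1/m}$ for small $\alpha$. This contradicts Theorem 5. ∎
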